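\documentclass[a4paper,reqno]{amsart}
\usepackage{amsmath,amssymb,amsthm,enumerate}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{conjecture}{Conjecture}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\WH}{\mathcal{WH}_\beta}
\newcommand{\Ex}{\mathbb E}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\run}{run}
\let\leq\leqslant
\let\geq\geqslant

\title[Quasi-Hamiltonian bases in sparse random digraphs]{Quasi-Hamiltonian bases in sparse random digraphs of at least polylogarithmic degree}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Embedding the Hamilton cycle problem for a digraph $G$ in a discounted Markov decision process leads to a polytope $\WH(G)$ whose quasi-Hamiltonian bases reveal Hamilton cycles. Eshragh, Filar, Kalinowski and Mohammadian conjectured that, for a random digraph with a planted Hamilton cycle and $\beta$ exponentially close to $1$, these bases form an inverse polynomial proportion of all feasible bases. We prove the conjecture for all arc probabilities $p$ with $(\log n)^{30}/n\leq p=o(1)$. The bound holds with high probability and with an absolute exponent. The main step shows that exchanging the out-neighborhood of any node other than the home node with that of a typical second node increases a relaxed count of the bases by at most a constant factor.
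\end{abstract}

\maketitle

\section{Introduction}
The \emph{Hamilton Cycle Problem} (HCP) asks whether a given digraph has a directed cycle through all its nodes. Filar and Krass~\cite{FK} embedded this NP-complete problem in a Markov decision process, and Feinberg~\cite{F} used discounting to obtain a polytope in which the Hamilton cycles appear as extreme points. Eshragh, Filar and Haythorpe~\cite{EFH} added the \emph{wedge constraints}, which give the polytope $\WH(G)$, and Eshragh and Filar~\cite{EF} proposed to search for a Hamilton cycle by pivoting at random.

Such a search relies on two properties. The walk has to mix rapidly, and the bases which reveal a Hamilton cycle must not be too rare. Eshragh, Filar, Kalinowski and Mohammadian~\cite{EFKM} computed expected numbers of bases for random digraphs and found that the second property fails without the wedge constraints. They conjectured that it holds for $\WH(G)$ when $G$ is a random digraph with a planted Hamilton cycle. Kalinowski and Mohammadian~\cite{KM}, who point to very sparse digraphs as the intended application, showed that $\WH(G)$ is a generalized flow polytope and that for $\beta$ near $1$ each feasible basis contains a cycle cover of \emph{thick} arcs. They also counted one class of bases of the complete digraph on at most $13$ nodes. We know of no published proof of the conjecture in any nontrivial range.

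In this paper we prove the conjecture for average degrees from $(\log n)^{30}$ up to $o(n)$. In this range the proportion is at least $n^{-k}$ for almost every individual digraph, and hence also in expectation. We do not treat smaller degrees, constant arc probabilities or the mixing time.

The problem is to show that the thick arcs of a random basis form a single cycle with inverse polynomial probability. When all cycle covers have equal weight, estimates of this kind are obtained by merging two cycles at a time, as in Frieze and Suen~\cite{FS} and Dyer, Frieze and Jerrum~\cite{DFJ}. Here a cycle cover is weighted by its number of feasible bases, and replacing thick arcs can destroy feasibility. A cycle might therefore contain no arc at which it can be merged. We control such cycles by changing the digraph instead of the basis. Our comparison of arcs with non-arcs by resampling follows ideas of Johansson, Kahn and Vu~\cite{JKV} and Kahn~\cite{K}. Our count of flows in Eulerian digraphs is closely related to work of T\'othm\'er\'esz~\cite{T}.

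Section~\ref{sec:background} contains the background and the main theorem. In Section~\ref{sec:frames} we replace bases by combinatorial objects called frames, and in Section~\ref{sec:typical} we describe the typical frames of the random digraph. Section~\ref{sec:exchange} bounds the effect of exchanging two out-neighborhoods. In Section~\ref{sec:merge} we merge the thick cycles and return from frames to bases.

\section{Notation and background}\label{sec:background}
Let $G=([n],E)$ be a digraph without loops or parallel arcs, and let $0<\beta<1$. For $x\in\mathbb R^E$, write $\Phi(i)$ and $\Psi(i)$ for the sums of $x$ over the arcs entering and leaving $i$, respectively. The polytope $\WH(G)$, with home node $1$, consists of the pairs $(x,y)$ with $x\geq0$ and
\begin{equation}\label{eq:WH}
\begin{gathered}
\Psi(1)=1,\qquad \Phi(1)=\beta^{n-1},\\
\Psi(i)=\beta\Phi(i)=\beta^{n-1}+y_i,\qquad 0\leq y_i\leq\beta-\beta^{n-1}\qquad(i\neq1).
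\end{gathered}
\end{equation}
A basis consists of $2n$ variables with independent columns and a choice of bound for each non-basic $y_i$. A feasible basis is \emph{quasi-Hamiltonian} if always following an outgoing arc of largest value traces a Hamilton cycle. We identify a cycle cover with a fixed-point free permutation $\pi$ and with its arc set.

\begin{theorem}[{\cite[Proposition 1 and Theorem 3.3]{KM}}]\label{thm:KM}
For $\beta$ sufficiently close to $1$, the set of feasible bases does not depend on $\beta$. Each of them contains a cycle cover $\pi$, the set of its \emph{thick} arcs, such that $x$ tends to the indicator vector of $\pi$ as $\beta\to1$.
\end{theorem}

Let $N$ be the number of these bases, and $Q$ the number of those for which $\pi$ is a Hamilton cycle.

\begin{lemma}\label{lem:beta}
There is an absolute constant $c$ such that for $1-e^{-cn}<\beta<1$ the polytope $\WH(G)$ has exactly $N$ feasible bases, and exactly $Q$ of them are quasi-Hamiltonian.
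\end{lemma}
\begin{proof}
By Cramer's rule, independence, feasibility and the order of the $x$-values are determined by the signs of integer polynomials in $1-\beta$. The absolute values of the coefficients of each polynomial sum to $e^{O(n)}$, since a column of the constraint matrix has at most three nonzero entries, each equal to $\pm1$ or $\pm\beta$. For $0<1-\beta<e^{-cn}$ the lowest nonzero term decides the sign.
\end{proof}

The random digraph $\bar G_{n,p}$ is the union of a uniformly random Hamilton cycle $H$ and a set containing each arc independently with probability $p$. It is a directed version of the model in~\cite{BFS}.

\begin{conjecture}[\cite{EFKM}]\label{con}
For some positive constants $c,\delta,k$ and all $\beta\in(1-e^{-cn},1)$, with high probability the quasi-Hamiltonian bases have expected proportion at least $\delta/n^k$ among the feasible bases of $\WH(\bar G_{n,p})$.
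\end{conjecture}

\begin{theorem}\label{thm:main}
There are absolute constants $c$ and $k$ with the following property. If $(\log n)^{30}/n\leq p=o(1)$, then with probability $1-o(1)$, simultaneously for all $\beta\in(1-e^{-cn},1)$, the proportion of feasible bases of $\WH(\bar G_{n,p})$ that are quasi-Hamiltonian is at least $n^{-k}$. In particular, the expected proportion is at least $(1-o(1))n^{-k}$.
\end{theorem}

The standard results on flows, factors and permanents used below can be found in~\cite{S}, the inequalities of Chernoff and McDiarmid in~\cite{JLR}, and the matrix Bernstein inequality in~\cite{Tr}.

\section{Frames}\label{sec:frames}
\subsection{A network flow formulation}
As in~\cite{KM}, we split node $i$ into two \emph{halves} $v_i$ and $w_i$, and let the arc $(i,j)$ run from $w_i$ to $v_j$. For $i\neq1$ we also introduce a \emph{loop} from $w_i$ to $v_i$. A \emph{link} is an arc or a loop. Given a cycle cover $\pi$, the \emph{cell} $a$ is the pair $\{w_a,v_{\pi(a)}\}$. We view the links outside $\pi$ as directed edges between cells.

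\begin{definition}
A \emph{network} $(\pi,T,\sigma)$ consists of a cycle cover $\pi$, a set $T$ of links outside $\pi$, and a \emph{label} $\sigma\in\{0,1\}$ for each half, where both ends of every loop in $T$ have label $0$. Let $\mu$ be a probability vector of \emph{masses} on the cells. A \emph{$\mu$-flow} is a function $\varphi\geq0$ on $T$, at most $1$ on loops, such that
\begin{equation}\label{eq:flow}
\bigl(\varphi(v_{\pi(a)})+\sigma(v_{\pi(a)})\bigr)-\bigl(\varphi(w_a)+\sigma(w_a)\bigr)=\mu_a\qquad(a\in[n]).
\end{equation}
Here $\varphi(u)$ is the sum of $\varphi$ over the links at the half $u$. The \emph{level} of $\varphi$ is $\sum_i\sigma(w_i)$ plus the sum of $\varphi$ over the loops. A \emph{uniform flow} is a $\mu$-flow with all masses equal to $1/n$.
\end{definition}

A network is \emph{proper} if $\sigma(v_1)=1$, $\sigma(w_1)=0$ and $\sigma(v_i)=\sigma(w_i)$ for all $i\neq1$. A node $i\neq1$ is \emph{free} if its loop is not in $T$. Put $\ell=(n-1)/2$.

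\begin{definition}
A \emph{frame} is a network with $|T|\leq n$ which has a uniform flow. Its \emph{offset} is the least distance from $\ell$ of the level of such a flow. A \emph{frame of $G$} is a proper frame all of whose arcs are in $E$. Let $Z_t=Z_t(G)$ be the number of frames of $G$ with offset at most $t$, and put $Z=Z_1$.
\end{definition}

\begin{lemma}\label{lem:mass}
Let $\varphi$ be a $\mu$-flow in a network.
\begin{enumerate}[(i)]
\item The links on which $\varphi$ is strictly between its bounds connect all cells of positive mass.
\item If $\mu>0$, then for every probability vector $\mu'$ there is a $\mu'$-flow which differs from $\varphi$ by at most $\|\mu-\mu'\|_1/2$ on each link.
\item If $\varphi$ is uniform, then by deleting all but $n-1$ or $n$ links of $T$, and giving label $1$ to both ends of some deleted loops, we obtain a frame with a uniform flow of the same level.
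\end{enumerate}
\end{lemma}
\begin{proof}
(i) Summing~\eqref{eq:flow} over a component formed by these links shows that its mass is an integer.

(ii) By the Gale--Hoffman theorem, a $\mu$-flow exists if and only if $\mu(S)\leq c(S)$ for all nonempty sets $S$ of cells, where $c(S)\in\mathbb Z\cup\{\infty\}$ does not depend on $\mu$. Since $\mu>0$, we have $c(S)\geq1$, so a $\mu'$-flow $\varphi'$ exists. Decompose $\varphi'-\varphi$ conformally into paths and cycles, and discard the cycles.

(iii) Take an extreme point of the polyhedron of uniform flows of the given level. Its equations have rank at most $n$. Keep the links that are strictly between their bounds, and apply (i).
\end{proof}

We call the operation in (iii) \emph{pruning}. To relate networks to the polytope, fix a cycle cover $\pi\subseteq E$, put $\lambda=1-\beta^{n-2}$ and $r=\pi^{-1}(1)$, and substitute
\[
x_e=\lambda\varphi_e\quad(e\in E\setminus\pi),\qquad y_i=(\beta-\beta^{n-1})(1-s_i),
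\]
where $s_i$ is the value of $\varphi$ on the loop at $i$. Then~\eqref{eq:WH} prescribes $\Phi(i)=1-\lambda s_i$ and $\Psi(i)=\beta(1-\lambda s_i)$ for $i\neq1$. The difference $\Phi(\pi(a))-\Psi(a)$ does not involve the arcs of $\pi$, and computing it gives the following.

\begin{lemma}\label{lem:dictionary}
After the variables $x_e$, $e\in\pi$, are eliminated and their lower bounds are dropped, the constraints of $\WH(G)$ say that $\varphi$ is a $\mu(s)$-flow in the proper network containing all loops and all arcs of $E\setminus\pi$, where
\[
\mu_1(s)=0,\qquad\mu_r(s)=(1-\beta)(1-s_r),\qquad\mu_a(s)=(1-\beta)(\lambda^{-1}-s_a)\quad(a\neq1,r).
\]
For $s\in[0,1]^{n-1}$ these masses are non-negative, and they sum to $1$ if and only if $\sum s_i=\ell_\beta:=(n-2)/\lambda-\beta/(1-\beta)$. As $\beta\to1$ we have $\ell_\beta\to\ell$, $\mu_r\to0$ and $\mu_a\to1/(n-2)$ for $a\neq1,r$.
\end{lemma}

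\begin{lemma}\label{lem:NZ}
If all in-degrees of $G$ are at least $4$, then $N\leq n^{O(1)}Z_3$.
\end{lemma}
\begin{proof}
Let $\beta$ be close to $1$. A feasible basis defines a proper network with a $\mu(s)$-flow of level $\ell_\beta$: the set $T$ consists of the $n$ basic variables outside $\pi$, and the labels record the non-basic $s_i$. Add arcs into the cells $1$ and $r$ from other cells, and send a little flow along them so that all masses become positive. The masses are within $5/n$ of uniform in the $1$-norm. By Lemma~\ref{lem:mass}(ii) and pruning we get a frame of $G$ with offset at most $3$, which differs from the basis in $O(1)$ links and labels.
\end{proof}

\subsection{Flows in Eulerian digraphs}
A supply vector with sum zero is \emph{generic} if no nonempty proper subset of its entries sums to zero. The supplies in~\eqref{eq:flow} are generic when the masses are uniform. A spanning tree is \emph{feasible} if the unique flow it carries is positive. The next lemma is the counting counterpart of the triangulations in~\cite{T}, and we include a direct proof.

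\begin{lemma}\label{lem:euler}
If every node of a multidigraph has equal in-degree and out-degree, then for every generic supply vector the number of feasible spanning trees equals the number of spanning arborescences with any given root.
\end{lemma}
\begin{proof}
Move the supply vector so that it crosses one hyperplane at a time. When the total supply of a set $S$ changes from positive to negative, the trees that are lost consist of feasible trees on $S$ and on its complement, together with any arc leaving $S$. The trees that are gained use any arc entering $S$ instead. The two numbers agree. For the supply vector $(n-1,-1,\dots,-1)$ the feasible trees are the arborescences.
\end{proof}

\section{Typical frames of the random digraph}\label{sec:typical}
From now on $G=\bar G_{n,p}$ with $p$ as in Theorem~\ref{thm:main}, $n$ is large, and
\[
d=np,\quad\eta=d^{-1/3},\quad\rho=\log^{-3}n,\quad K=\lceil\log^2n\rceil,\quad\Delta=\log^3n,\quad\Lambda=(2d^2/e)^n.
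\]
Thus $\eta\leq\log^{-10}n$. An event holds \emph{wvhp} if it has probability $1-n^{-\omega(1)}$. We take union bounds over polynomially many such events without comment, and we read $0/0$ as $0$. We also fix a small $\eps>0$. Implied constants are absolute unless they carry a subscript.

\subsection{Paths and counting}
Call $G$ \emph{pseudorandom} if all in-degrees and out-degrees are $(1\pm\eta)d$, and its adjacency matrix is within $\eta d$ in operator norm of the matrix with all entries $p$. By the Chernoff and matrix Bernstein inequalities this holds wvhp. It implies that the number of arcs from $A$ to $B$ satisfies
\begin{equation}\label{eq:mixing}
\bigl|e(A,B)-p|A||B|\bigr|\leq\eta d\sqrt{|A||B|}.
\end{equation}

\begin{lemma}\label{lem:path}
Let $G$ be pseudorandom, let $\pi\subseteq E$, and let $I$ be a set of cells to which every half is joined by at least $d/300$ arcs. Then from any cell to any other there is a directed path of $O(\log n/\log d)$ arcs of $E\setminus\pi$ with interior in $I$. Likewise, every cell lies on such a directed cycle whose other cells are in $I$.
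\end{lemma}
\begin{proof}
By~\eqref{eq:mixing}, a nonempty set $A$ of cells has at least $\min\{n/1000,\Omega(d^{2/3}|A|)\}$ out-neighbors in $I$, and similarly for in-neighbors. Grow sets forward from the start and backward from the end until both have $n/1000$ cells. By~\eqref{eq:mixing} they are joined by an arc outside $\pi$.
\end{proof}

A \emph{near-frame} is a frame with offset at most $10$ and $\pi\subseteq E$, which has at most two arcs outside $E$ and becomes proper after changing at most two labels.

\begin{lemma}\label{lem:count}
If $G$ is pseudorandom, then $Z\geq\Lambda e^{-O(\eta n)}$, and every labeling belongs to at most $2^{-n}\Lambda e^{O(\eta n)}$ near-frames.
\end{lemma}
\begin{proof}
We first find a spanning subgraph with all in-degrees and out-degrees equal to $d'=\lfloor(1-4\eta)d\rfloor$. By Ore's theorem we need $e(A,B)\geq d'(a-b)$, where $a=|A|$ and $b=n-|B|$. By symmetry we may assume $b<a\leq n-b$. The degree bounds and~\eqref{eq:mixing} for the complement of $B$ give
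\[
e(A,B)/d\geq(a-b)+b(1-a/n)-2\eta a.
\]
If $b\leq a/2$ then $2\eta a\leq4\eta(a-b)$, and otherwise $b(1-a/n)\geq a/6$. So the subgraph exists.

By the van der Waerden bound it has at least $(d'/e)^n$ cycle covers. For each of them, the other arcs form a $(d'-1)$-regular digraph on the cells, whose adjacency matrix has norm $O(\eta d)$ on the vectors with sum zero. By the matrix-tree theorem it has $d^ne^{-O(\eta n)}$ arborescences. Now give label $1$ to any $\lfloor\ell\rfloor$ nodes other than $1$, and apply Lemma~\ref{lem:euler}.

For the upper bound, Bregman's theorem allows $(d/e)^ne^{O(\eta n)}$ choices of $\pi$. If we ignore the upper bounds on loops, then $T$ consists of a feasible spanning tree and at most one more link. Choose the arcs outside $E$, and extend the available links to a regular multidigraph of degree at most $(1+2\eta)d$. By Lemma~\ref{lem:euler} there are at most $((1+2\eta)d)^n$ feasible trees.
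\end{proof}

\subsection{Good frames}
We need some terminology for a frame $(\pi,T,\sigma)$.
\begin{itemize}
\item Cell $a$ has \emph{load} $x$ if $\varphi(w_a)+\sigma(w_a)=x$ for every real solution $\varphi$ of~\eqref{eq:flow} with uniform masses. There are $n^{O(1)}$ possible loads. For $x>0$, an \emph{$x$-cell} is a cell $a$ with load $x$ and $(a,\pi(a))\notin H$.
\item Cell $a$ is \emph{idle}, or a \emph{$0$-cell}, if $\sigma(w_a)=0$, no link of $T$ leaves it, and $(a,\pi(a))\notin H$. Then $\sigma(v_{\pi(a)})=0$ and the flow entering the cell is $1/n$.
\item $\run(a)$ is the largest $q$ such that the cells $a,\pi(a),\dots,\pi^{q-1}(a)$ are distinct and not idle.
\item A \emph{source} is a cell whose $v$-half has label $1$ and whose $w$-half has label $0$, and a \emph{sink} has the opposite labels. A \emph{dipole} consists of a source and a sink which together meet exactly two links of $T$: an arc entering the source from a third cell, and an \emph{inner arc}, not in $H$, from the source to the sink.
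\item Given a constant $M\geq20$, an $x$-cell is \emph{common} if there are at least $n/M$ $x$-cells.
\end{itemize}
A frame is \emph{good} if it has the following properties.
\begin{enumerate}[(G1)]
\item $T$ has at most $\rho n$ loops, at most $\rho n$ arcs of $\pi\cup T$ are in $H$, and $\pi$ has at most $\rho n$ cycles.
\item There are at least $n/20$ idle cells and at least $n/200$ dipoles.
\item $\sum_a\log^2(1+\run(a))\leq c_1n$.
\item All but $\eps n$ cells are common.
\item Every half meets at most $\Delta$ links of $T$.
\end{enumerate}
These properties depend only on the frame and on $H$. By (G1), a good proper frame with bounded offset has $n/2+O(\rho n)$ free nodes of each label.

\begin{lemma}\label{lem:good}
For suitable constants $c_1$ and $M=M(\eps)$, wvhp at most $e^{-\Omega(\log^3n)}Z$ near-frames are not good.
\end{lemma}
\begin{proof}
We treat (G1)--(G4) by a first moment calculation. Any $q$ given arcs lie in $H$ with probability at most $n(e/n)^q$. Hence a set $R$ of at most $2n$ arcs satisfies
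\begin{equation}\label{eq:planted}
\Ex\bigl[1_{R\subseteq E}\,e^{|R\cap H|}\bigr]=p^{|R|}\,\Ex\,(e/p)^{|R\cap H|}\leq p^{|R|}\,n\,(1+e^2/d)^{2n}.
\end{equation}
As in Lemma~\ref{lem:count}, $T$ is a feasible spanning tree with at most one more link. The labels determine the orientation of the tree, so it is described by choosing a parent for each cell. Give each choice weight $p$, with an additional weight $1$ for the two choices that can correspond to a loop. The total weight of all permutations, proper labelings and parent functions is at most $n!\,p^n2^n(d+2)^n=\Lambda e^{O(\eta n)}$. The root and the $O(1)$ exceptional links and labels cost a factor $n^{O(1)}$. After normalizing the weights, $\pi$ is uniform and the labels and parents are independent.

Under this product measure each of the following fails with probability $\exp(-\Omega(n/\log^8n))$.
\begin{itemize}
\item There are at most $\rho n/2$ possible loops, and at most $\rho n$ cycles. For the latter, use $\Ex\,2^{\text{cycles}}=n+1$.
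\item There are $(1/(4e)+o(1))n$ childless cells with both labels $0$, and $(1/(16e^2)+o(1))n$ sources whose only child is a childless sink.
\item For each $q\leq\log n$, at most $O(e^{-\Omega(q)}n)+\rho n$ sequences of $q$ distinct consecutive cells contain no childless cell with both labels $0$. The bound on the mean holds because alternate cells have independent labels and the events of having a child are negatively associated.
\item At least $(1-\eps/2)n$ cells have at most $s=s(\eps)$ descendants. The bound on the mean holds because a Poisson branching process with mean $1$ dies out.
\end{itemize}
Apart from the cycle count, the deviation bounds follow from McDiarmid's inequality, since one choice changes each count by $O(\log n)$.

Suppose that these statements hold and that at most $\rho n$ arcs lie in $H$. Then (G1) and (G2) follow. For $q\leq\log n$, the number of cells with $\run(a)\geq q$ is $O(e^{-\Omega(q)}n+q\rho n)$, which gives (G3). With $\rho n+O(s)$ exceptions, a cell with at most $s$ descendants meets only bridges of $T$ and is an $x$-cell for one of $O(s^2)$ values of $x$. This gives (G4) with $M=O(s^2/\eps)$. By~\eqref{eq:planted}, Markov's inequality and Lemma~\ref{lem:count}, wvhp at most $\exp(-\Omega(n/\log^8n))Z$ near-frames violate one of (G1)--(G4).

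For (G5) we use a \emph{rough repair}, available when $G$ is pseudorandom. If~\eqref{eq:flow} fails at $O(1)$ cells, route the imbalance along $O(1)$ paths from Lemma~\ref{lem:path}, and prune. This keeps $\pi$ and the level, and changes $O(\log n)$ links and labels, so it is at most $e^{O(\log^2n)}$-to-one. Given a near-frame, make it proper, delete its arcs outside $E$, and bring the level to $\ell$ by changing the flow on $O(1)$ loops, inserting them into $T$ if necessary. Then repair. It therefore suffices to show, for each half, that wvhp the number $Z^*$ of frames counted by $Z$ with at least $\Delta/2$ links at that half is at most $e^{-\Omega(\Delta)}Z$. We consider a half $w_u$. The argument for $v_u$ is symmetric.

Choose a node $a\neq u$ uniformly at random. Form $G'$ by replacing, independently with probability $1/100$, each arc $(u,z)\in E\setminus H$ with $z\neq a$ and $(a,z)\notin E$ by $(a,z)$. Let $B$ be the set of new arcs. For an arc $f$ leaving $a$, let $Z'_f$ count the frames of $G'$ with offset at most $1$ and $f\in\pi$. Let $Y_f$ count those in which $T$ has $q\geq\Delta/1000$ arcs at $w_a$, at least half of them in $B$. Given $H$, $a$ and $G'$, arcs belong to $B$ independently with probability at most $1/100$. Since $2^q100^{-q/2}=5^{-q}$, we get $\Ex[Y_f/Z'_f]\leq5^{-\Delta/1000}$.

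Let $G$ be pseudorandom. If $f\notin B$, then moving the arcs back and repairing shows that $Z'_f\leq e^{O(\log^2n)}Z$. Conversely, take a frame counted by $Z^*$. With probability at least $1/2$, it has at most $10$ links of $T$ at $w_a$, at least $\Delta/400$ arcs of $T$ are moved, and $(u,\pi(u))$ and some other arc at $w_u$ are not moved. Here we use that in-degrees are $o(n)$. Repair the moved frame along a path from cell $u$ to cell $a$ which starts with an unmoved arc and does not return to cell $u$. The result is counted by $Y_f$ for some $f\notin B$. Hence
\[
Z^*/Z\leq e^{O(\log^2n)}\,\Ex\Bigl[\sum\nolimits_fY_f/Z'_f\Bigm|G,H\Bigr],
\]
and Markov's inequality finishes the proof.
\end{proof}

\subsection{Robust frames}
We shall often \emph{mark} arcs of $E\setminus H$ independently, and write $G_0$ for $G$ without the marked arcs. If an arc is marked with probability $\alpha$ when present, then, given $G_0$ and given that it is not in $G_0$, it is a marked arc of $G$ with probability $(1+o(1))\alpha p$, independently of the other arcs.

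Number the idle cells of each cycle of $\pi$ in cyclic order, starting with the smallest. Those with odd numbers are \emph{reserved}, and the others are \emph{usable}. A good frame has at least $n/50$ usable cells. An \emph{$(x,q)$-chord} is a potential arc $(a,\pi(a'))\notin\pi\cup T\cup H$, where $a'$ is an $x$-cell and $a\neq a'$ is the $q$-th $x$-cell after $a'$ on its cycle. A frame of $G$ is \emph{robust} if it is good, every half is joined to usable cells by at least $d/200$ arcs of $G$, and $E$ contains at most $4d$ $(x,q)$-chords for all $x$ and all $q\leq n$.

\begin{lemma}\label{lem:robust}
Wvhp all but $n^{-\omega(1)}Z_2$ of the frames of $G$ with offset at most $2$ are robust.
\end{lemma}
\begin{proof}
Fix a half, and mark the arcs at it with probability $K/d$. Consider a good frame for which this half has fewer than $d/200$ arcs to usable cells. With probability at least $1/3$, it is a frame of $G_0$ and at most $K/100$ of these arcs are marked. But given $G_0$ and such a frame of $G_0$, the number of marked arcs to usable cells is binomial with mean at least $(1-o(1))K/50$. Since $Z_2(G)\geq Z_2(G_0)$, the expected proportion of such frames is $e^{-\Omega(K)}$.

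Now fix $H$, a proper frame $b$ with offset at most $2$, and a set $F$ of $K$ of its $(x,q)$-chords. Write $1_b$ for the indicator that $b$ is a frame of $G$. Deleting $F$ leaves $1_b$ unchanged and does not increase $Z_2$, so
\[
\Ex[1_b1_{F\subseteq E}/Z_2]\leq(p/(1-p))^K\,\Ex[1_b/Z_2].
\]
A frame has at most $n$ chords for each of at most $n^2$ pairs $(x,q)$. Summing over $F$ and $b$, the expected proportion of frames with too many chords is at most $n^2\binom nK(p/(1-p))^K/\binom{\lceil4d\rceil}K\leq n^22^{-K}$. Apply Markov's inequality and Lemma~\ref{lem:good}.
\end{proof}

\section{Exchanging two nodes}\label{sec:exchange}
For distinct nodes $i,j\neq1$ with no arc between them, let $G^{ij}$ be obtained from $G$ by exchanging their out-neighborhoods.

\begin{theorem}\label{thm:exchange}
Let $(\log n)^{30}/n\leq p=o(1)$. Wvhp, for every $i\neq1$, we have $Z(G^{ij})=O(Z(G))$ for all but $n/50$ nodes $j$.
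\end{theorem}

It matters that every $i$ is allowed, because $i$ will be chosen on a thick cycle that may be short. For the proof we need Lemmas~\ref{lem:switch}--\ref{lem:diagonal}.

We use marking in the following way. If an event $\mathcal E'$ has conditional probability at least $1/3$ for every outcome $(G,H)$ in an event $\mathcal E$, then $\Pr(\mathcal E)\leq3\Pr(\mathcal E')$. We also need a fact about pairs $(w,v)$ of a $w$-half and a $v$-half. Let $u$ be a $w$-half and $u'$ a $v$-half, mark the arcs at $u$ and $u'$ with probability $K/d$, and let $\gamma>0$ be constant.
\begin{quote}
$(*)$ If $G_0$ has degrees at most $2d$ and determines a set $P$ of at least $\gamma n^2$ pairs, then wvhp at least $(\gamma K/4)^2$ pairs $(w,v)\in P$ have both $(u,v)$ and $(w,u')$ marked.
\end{quote}
Indeed, discard the $o(n^2)$ pairs for which this is impossible, and those containing $u$ or $u'$. At least $\gamma n/3$ halves $w$ still have $\gamma n/3$ partners. Now apply Chernoff's inequality, first at $u'$ and then at $u$.

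\subsection{A switching lemma}
Fix $c>0$, a $w$-half $u$ and a $v$-half $u'$. Consider a family of frames $b$ satisfying (G5), each equipped with
\begin{itemize}
\item a weight in $[0,1]$,
\item a set $R(b)$ consisting of all but at most two of the arcs of $\pi\cup T$, and
\item at least $cn$ \emph{switchable} arcs in $R(b)\setminus H$, none of them at $u$ or $u'$.
\end{itemize}
These data may depend on $H$, but not otherwise on $G$. Let $A$ be the total weight of the frames with $R(b)\subseteq E$. Let $h(f)$ be the total weight of the frames in which $f$ is switchable and $R(b)\setminus\{f\}\subseteq E$. Let $A^*$ be the sum of $h(f)$ over all $f=(w,v)$ with $(u,v),(w,u')\in E\setminus H$.

\begin{lemma}\label{lem:switch}
Wvhp $A\leq O_c(A^*/d)+e^{-n}\Lambda$.
\end{lemma}
\begin{proof}
Suppose that $G$ is pseudorandom and $A>e^{-n}\Lambda$. Let $\gamma=\gamma(c)\leq c/8$ be small, and put $\theta=\gamma A/d$ and $E_0=\{f\in E:h(f)\geq\theta\}$. The sum of $h$ over $E\setminus E_0$ is at most $cnA/4$, so at least $A/2$ frames with $R(b)\subseteq E$ have $cn/2$ or more arcs in $E_0$. If $|E_0|\leq\gamma nd$, the number of possible sets $R(b)$ for these frames is at most
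\[
d^{2n}\gamma^{cn/2}\Bigl(1+\frac1{\gamma d}\Bigr)^{|E_0|}\Bigl(1+\frac1d\Bigr)^{|E|}\leq d^{2n}\gamma^{cn/2}e^{3n}.
\]
Each set belongs to $e^{O(n)}$ frames, which is a contradiction for small $\gamma$. Hence $|E_0|>\gamma nd$.

Mark the arcs at $u$ and $u'$ with probability $K/d$, and all others with probability $K/(nd)$. Let $h_0$ be the function $h$ for $G_0$, and let $A_0^*$ be the sum of $h_0(w,v)$ over the pairs with $(u,v)$ and $(w,u')$ marked. By (G5), a frame loses an arc with probability $o(1)$. So with conditional probability at least $1/3$,
\begin{equation}\label{eq:marked}
\text{at least $\gamma K/2$ marked arcs have $h_0\geq\theta/2$,}\quad\text{and}\quad A_0^*\leq10(K/d)^2A^*.
\end{equation}
Let $P$ consist of the $\lceil\gamma n^2/8\rceil$ pairs avoiding $u$ and $u'$ with the largest values of $h_0$. Given $G_0$, wvhp fewer than $\gamma K/2$ of them are marked and the conclusion of $(*)$ holds. Then~\eqref{eq:marked} implies that $h_0\geq\theta/2$ on $P$, so $A_0^*\geq(\gamma K/32)^2\theta/2$ and $A^*=\Omega_c(dA)$.
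\end{proof}

\subsection{Changing two labels}
Let $S$ be a set of at most two potential arcs, let $w$ be a $w$-half and $v$ a $v$-half, and let $\tau\in\{0,1\}$. Let $I\subseteq[\ell-8,\ell+8]$ be an interval with endpoints in $\frac12\mathbb Z$. Consider the frames with $\pi\subseteq E$, all arcs in $E\cup S$, and no loop at $w$ or $v$. Among them,
\begin{itemize}
\item $\mathcal A$ is the set of frames with $\sigma(w)=\sigma(v)=\tau$ and a uniform flow of level in $I$, whose labeling becomes proper when these two labels are changed;
\item $\mathcal B$ is the set of proper frames with $\sigma(w)=\sigma(v)=1-\tau$ and a uniform flow of level within $1/4$ of $I+1-2\tau$.
\end{itemize}

\begin{lemma}\label{lem:labels}
Wvhp $|\mathcal A|\leq O(|\mathcal B|)+o(Z)$ for all choices of $S,w,v,\tau,I$.
\end{lemma}
\begin{proof}
By Lemma~\ref{lem:good} we need only count good frames $b\in\mathcal A$. Changing the two labels creates a unit surplus at a cell $a^+$ and a unit deficit at a cell $a^-$. Let $W^+$ be the set of cells reachable from $a^+$ by directed paths of arcs of $T$, and $W^-$ the set of cells from which $a^-$ is reachable in this way. For each $w$-half $u$ in $W^+$ and each $v$-half $u'$ in $W^-$, put $b$ into a family indexed by $(u,u')$, with weight $1/(|W^+||W^-|)$. Let $R(b)$ consist of $\pi$ and the arcs of $T\setminus S$. The switchable arcs are the inner arcs, outside $S$, of the dipoles avoiding $a^+$, $a^-$, $u$ and $u'$. By Lemmas~\ref{lem:switch} and~\ref{lem:count}, it suffices to show that $\sum_{u,u'}A^*=O(d|\mathcal B|)$.

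Take a frame and a dipole contributing to $A^*$. Change the two labels and delete both links of the dipole. Add the arcs from $u$ to its sink and from its source to $u'$. Send one unit from $a^+$ through $u$ to the sink, and one unit from the source through $u'$ to $a^-$. This is a flow in which the source and the sink have mass $0$, and their former neighbor has mass $3/n$. A small perturbation on the two new arcs makes all masses positive. By Lemma~\ref{lem:mass}(ii) and (G1), there is a uniform flow whose level has changed by $1-2\tau+o(1)$. So we obtain a frame $b'\in\mathcal B$.

Define $\tilde W^+$ and $\tilde W^-$ for $b'$ as above, using the same cells $a^\pm$. Then $|\tilde W^\pm|\leq|W^\pm|+1\leq2|W^\pm|$. We recover $b$, $u$, $u'$ and the dipole from $b'$ by choosing the sink in $\tilde W^+$, the source in $\tilde W^-$, and one of at most $2d$ arcs into the source. Hence $b'$ receives total weight at most $8d$.
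\end{proof}

\begin{lemma}\label{lem:offset}
Wvhp $Z_5=O(Z)$.
\end{lemma}
\begin{proof}
Let $t\in\{1,3/2,\dots,9/2\}$, and consider the good frames of $G$ with a uniform flow of level in $[\ell+t,\ell+t+1/2]$. Some node $i$ is free with label $1$ in at least a third of them. Lemma~\ref{lem:labels} for $w_i$ and $v_i$ shows that there are $O(Z_t)$ of them. Levels below $\ell$ are treated in the same way with label $0$. Thus $Z_{t+1/2}=O(Z_t)$.
\end{proof}

\subsection{Adding two arcs}
Fix $i\neq1$. For $j,j'\notin\{1,i\}$, let $g(j,j')$ be the number of proper frames with offset at most $5$, with $\pi\subseteq E$ and all arcs in $E\cup\{(i,j),(j',i)\}$, in which $j$ and $j'$ are free with label $0$. We need the diagonal values of $g$, and we show that they behave like the others.

\begin{lemma}\label{lem:diagonal}
Wvhp $g(j,j)=O(Z_5)$ for all but $n/100$ nodes $j$.
\end{lemma}
\begin{proof}
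Put $\gamma=10^{-5}$, and let $g^*$ count only the good frames. We first show that wvhp
\begin{equation}\label{eq:offdiagonal}
g^*(j,j')\leq2Z_5\quad\text{for all but $\gamma n^2$ pairs }(j,j').
\end{equation}
Mark the arcs at $w_i$ and $v_i$ with probability $K/d$, and let $g_0^*$ refer to $G_0$. If~\eqref{eq:offdiagonal} fails, then by (G5), with conditional probability $1-o(1)$ the $\lceil\gamma n^2/2\rceil$ largest values of $g_0^*$ exceed $Z_5(G)$. By $(*)$, wvhp one of the corresponding pairs has both $(i,j)$ and $(j',i)$ in $E$. For this pair $g_0^*\leq Z_5(G)$, which proves the claim.

Let $J$ be a uniformly random $K$-subset of $[n]\setminus\{1,i\}$. For $j,j'\in J$, let $g_J(j,j')$ count those frames counted by $g(j,j')$ in which all nodes of $J$ are free with label $0$ and no arc joins two nodes of $J$. Let $\mathcal E'$ be the event that some threshold is exceeded by at most $5\gamma K^2$ entries of the matrix $g_J$, including at least $q=\lceil K/200\rceil$ diagonal entries.

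Suppose for the moment that $H$ is a uniformly random permutation, with fixed points giving no arcs. The matrix depends only on the arcs with at most one end in $J$. Their distribution is invariant under permuting the halves $w_{j'}$, $j'\in J$, and this operation permutes the columns of $g_J$. Therefore $\mathcal E'$ has probability at most
\[
\frac{(5\gamma K^2)^q}{q!\,K(K-1)\cdots(K-q+1)}\leq\Bigl(\frac{10e\gamma K}q\Bigr)^q\leq2^{-q}.
\]
Conditioning on $H$ being a single cycle costs a factor $n$, so $\Pr(\mathcal E')=n^{-\omega(1)}$.

Now fix a pseudorandom $G$ satisfying~\eqref{eq:offdiagonal} and the conclusion of Lemma~\ref{lem:good}, and suppose that $g^*(j,j)\geq10Z_5/\gamma$ for at least $n/100$ nodes $j$. It suffices to show that $\mathcal E'$ has conditional probability at least $1/3$. We use the threshold $\theta=9\cdot2^{-K}Z_5/\gamma$.

For a good frame $b$, the set $F(b)$ of free nodes with label $0$ has size $n/2+O(\rho n)$, and $K\rho=o(1)$. So if $g^*(j,j')\leq2Z_5$, the mean of $g_J(j,j')$ given $j,j'\in J$ is at most $(8+o(1))2^{-K}Z_5$. This includes the frames that are not good, by Lemma~\ref{lem:good}. Thus the expected proportion of entries above $\theta$ is at most $2\gamma+o(1)$, and with probability at least $1/2$ there are at most $5\gamma K^2$ of them.

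Next let $g^*(j,j)\geq10Z_5/\gamma$, and let $b,b'$ be independent random frames counted by $g^*(j,j)$. By Lemma~\ref{lem:count}, each labeling of $b'$ has probability at most $2^{-n}e^{O(\eta n)}$. Since $\eta=o(\rho^2)$, Chernoff's inequality gives $|F(b)\cap F(b')|\leq n/4+O(\rho n)$, except with probability $e^{-\Omega(\rho^2n)}$. Condition on $j\in J$. Given also $J\subseteq F(b)$, an arc of $b$ lies inside $J$ with probability $O(K^2\Delta/n)$. Hence the proportion of these frames that are counted by $g_J(j,j)$ has mean $(1+o(1))2^{1-K}$ and second moment at most $(1+o(1))4^{1-K}$. By Chebyshev's inequality, $g_J(j,j)>\theta$ with probability $1-o(1)$. Consequently at least $q$ diagonal entries exceed $\theta$ with probability $1-o(1)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:exchange}]
Take a frame counted by $Z(G^{ij})$, and interchange the names of $w_i$ and $w_j$. Its arcs become arcs of $G$. Its loops at $i$ and $j$, if present, become the arcs $(j,i)$ and $(i,j)$, so the offset is now at most $3$. Moreover $\sigma(w_i)=\sigma(v_j)$ and $\sigma(w_j)=\sigma(v_i)$.

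If all four labels are $1$, the frame is counted by $Z$. If all are $0$, it is counted by $g(j,j)$. In the remaining two cases, apply Lemma~\ref{lem:labels} with $S=\{(i,j),(j,i)\}$ to the two halves with label $1$. Altogether $Z(G^{ij})=O(Z+g(j,j))$. Since $i$ has $o(n)$ neighbors, the theorem follows from Lemmas~\ref{lem:offset} and~\ref{lem:diagonal}.
\end{proof}

\section{Merging the thick cycles}\label{sec:merge}
A cycle of $\pi$ is \emph{busy} if it has no idle cell, and \emph{rigid} if it is busy and has no common cell. We first show that a typical frame has few busy cycles and at most two rigid ones. Cycles with a common cell can be merged at logarithmic cost. For the two exceptions we can afford a polynomial cost.

\subsection{Busy and rigid cycles}
Let $Y$ be $1/Z$ times the number of pairs $(b,D)$, where $b$ is a good frame counted by $Z$ and $D$ is a busy cycle of $b$ containing a free node. Define $Y'$ in the same way for rigid cycles. Let $\mathcal E$ be the event that $G$ is pseudorandom and the conclusion of Theorem~\ref{thm:exchange} holds.

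\begin{lemma}\label{lem:busy}
$\Ex[Y1_{\mathcal E}]=O(1)$ and $\Ex[Y'1_{\mathcal E}]=O(\sqrt\eps)$.
\end{lemma}
\begin{proof}
Assume $\mathcal E$. Take such a pair $(b,D)$, let $q$ be the number of free nodes on $D$, and let $i$ be one of them. By (G3), all runs, and hence $D$, have length $O(n/\log^2n)$. So there are at least $n/4$ free nodes $j\notin D$ which have the same label as $i$, are not adjacent to $i$, have distance at least $n/100$ from $i$ in both directions along $H$, and satisfy $Z(G^{ij})=O(Z)$.

Interchanging the names of $w_i$ and $w_j$ turns $b$ into a frame $b'$ of $G^{ij}$ with the same flows and levels. It turns $H$ into a cycle cover $H'$ with two cycles, both of length at least $n/100$. We define idle and common cells of $b'$ with respect to $H'$. Then $b'$ satisfies (G4). It satisfies (G3) with a larger absolute constant, because only $O(n/\log^2n)$ runs change. In its cycle cover $\pi'$, the node $i$ is the $q$-th free node in the sequence $\pi'(j),\pi'^2(j),\dots,\pi'^{\run(j)}(j)$.

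For any $H'$ and $b'$, put $\psi_{ij}(b')=1/q$ if the last three properties hold, and $\psi_{ij}(b')=0$ if they hold for no $q$. Then $\sum_i\psi_{ij}(b')=O(\log(1+\run(j)))$, and hence $\sum_{i,j}\psi_{ij}(b')=O(n)$. We have shown that
\[
Y1_{\mathcal E}\leq O(1/n)\sum_{i,j}\frac1{Z(G^{ij})}\sum_{b'}\psi_{ij}(b'),
\]
where $i,j$ are non-adjacent and far apart on $H$ as above, and $b'$ runs over the frames counted by $Z(G^{ij})$.

For fixed $i$ and $j$, the map $(G,H)\mapsto(G^{ij},H')$ is injective and preserves the weight $p^{|E|-n}(1-p)^{n(n-1)-|E|}/(n-1)!$. There are at most $5(n-1)!$ permutations consisting of two cycles of length at least $n/100$. So all the images lie in one set of total weight at most $5$, which does not depend on $i$ and $j$. Changing variables and then summing over $i$ and $j$ gives the first bound.

If $D$ is rigid, then cell $j$ of $b'$ is not common. By (G3), (G4) and the Cauchy--Schwarz inequality, the sum of $\psi_{ij}(b')$ over all $i$ and these $j$ is $O(\sqrt\eps\,n)$. This gives the second bound.
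\end{proof}

\subsection{Merging at cells of equal load}
Let $a$ and $a'$ be $x$-cells on different cycles of a frame, and suppose that $(a,\pi(a'))$ and $(a',\pi(a))$ are not in $T\cup H$. To \emph{merge} the cycles, use these two arcs in place of $(a,\pi(a))$ and $(a',\pi(a'))$. Since the loads agree, every real solution of~\eqref{eq:flow} remains a solution, and the result is a frame. By Lemma~\ref{lem:mass}(i), both solution spaces have dimension $|T|-n+1$, so they coincide. Thus merging preserves the offset and, for every $x'$, the set of $x'$-cells.

\begin{lemma}\label{lem:merge}
Fix $c>0$ and a load $x$. Let $\mathcal F$ be a set of pairs $(b,D)$, depending only on $H$, where $b$ is a good proper frame with offset at most $2$, and $D$ is a cycle of $b$ which contains an $x$-cell and misses at least $cn$ $x$-cells. Let $\mathcal F'$ be the set of frames obtained from these pairs by merging $D$ with another cycle at $x$-cells. Let $F$ and $F'$ count the members of $\mathcal F$ and $\mathcal F'$ whose arcs are in $E$. Then wvhp
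\[
F\leq O_c(\log n)F'+n^{-\omega(1)}Z.
\]
\end{lemma}
\begin{proof}
For a potential arc $f=(a,z)\notin H$, consider the frames $b$ with $\pi(a)=z$ for which $a$ is an $x$-cell on a cycle $D$ with $(b,D)\in\mathcal F$. Give $b$ weight $1/q$, where $q$ is the number of $x$-cells on $D$, and let $R(b)$ consist of its arcs other than $f$. Call $(a',\pi(a'))$ switchable if $a'\notin D$ is an $x$-cell and neither $(a,\pi(a'))$ nor $(a',z)$ is in $T$. There are at least $cn-2\Delta$ such arcs. Apply Lemma~\ref{lem:switch} with $u=w_a$ and $u'=v_z$, and sum over $f\in E\setminus H$. This gives
\[
F\leq O_c(1/d)\sum_{f\in E\setminus H}A_f^*+n^2e^{-n}\Lambda.
\]
A term of weight $1/q$ in $A_f^*$ yields, by merging, a frame of $G$ in $\mathcal F'$ of which $f$ is an $(x,q)$-chord. This frame and $f$ determine the term. A robust frame therefore receives weight at most $4d(1+\log n)$, and any frame receives at most $n^2$. Now use Lemmas~\ref{lem:robust} and~\ref{lem:offset}.
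\end{proof}

\subsection{Repairs at polynomial cost}
The rough repair in Lemma~\ref{lem:good} is too expensive here, so we route the paths through idle cells. Let $G$ be pseudorandom. Consider a proper network with arcs in $E$, with $|T|\leq n+O(1)$ and at most $\rho n+O(1)$ loops. Let $I$ be a set of idle cells to which every half is joined by at least $d/250$ arcs. Suppose that $\varphi$ respects the bounds and satisfies~\eqref{eq:flow} with uniform masses, up to opposite errors at the two cells of each of $O(1)$ prescribed pairs.

By Lemma~\ref{lem:path}, we can join the cells of each pair in both directions by paths of length $O(\log n/\log d)$ whose interiors are disjoint, lie in $I$, and avoid the prescribed cells. Delete the links of $T$ entering the interior cells, and add the paths. We call this \emph{bridging} the pairs. Each interior cell loses a link, so the new set $T^*$ has at most $n+O(1)$ links.

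Routing the errors along the paths gives a flow in which the masses of the interior cells have passed to their former neighbors. Sending a little more flow into the paths makes all masses positive. Since the masses are within $O(\log n/n)$ of uniform, Lemma~\ref{lem:mass}(ii) gives a uniform flow whose level is within $o(1)$ of the level of $\varphi$. In particular $|T^*|\geq n-1$, so only $O(\log n/\log d)$ links were deleted. The paths lie in $G$ and the deleted links enter their cells. Therefore bridging is at most $n^{O(1)}(2d)^{O(\log n/\log d)}=n^{O(1)}$-to-one.

\begin{lemma}\label{lem:repair}
Let $G$ be pseudorandom. There is an $n^{O(1)}$-to-one map taking each robust frame with a busy cycle to a frame of $G$ with fewer busy cycles, and increasing the offset by $o(1)$.
\end{lemma}
\begin{proof}
Let $a$ be a cell on a busy cycle $D$. By Lemma~\ref{lem:path}, there is a directed cycle of cells $a,a_1,\dots,a_q,a$ with arcs in $E\setminus\pi$, where the $a_t$ are usable and $q=O(\log n/\log d)$. Put its arcs into $\pi$ in place of the arcs of these cells, and remove them from $T$ if necessary. Since the $a_t$ were idle,~\eqref{eq:flow} can fail only at the two new cells containing the halves of the old cell $a$. Bridge this pair through the remaining usable cells, and prune. The whole operation is $n^{O(1)}$-to-one.

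Reserved cells stay idle, so no unchanged cycle becomes busy. Following the old cycle cover from any $a_t$, we meet a reserved cell before the next usable one. Every new cycle contains one of these segments, and in particular the segment formed by $D$ is followed by the one after $a_1$. Hence no new cycle is busy.
\end{proof}

\begin{lemma}\label{lem:exact}
If $G$ is pseudorandom, then at most $n^{O(1)}Q$ robust frames with offset at most $2$ have a single cycle.
\end{lemma}
\begin{proof}
Take such a frame and ten free nodes of each label. Insert their loops with flow equal to the old label, and set their labels to $0$. Bridge the two ends of each of these loops through usable cells. In the resulting network $(\pi,T^*,\sigma)$ the flows on these loops can be varied freely in $[0,1]$, by adding flow to the paths. So there are uniform flows $\varphi^-$ and $\varphi^+$ with levels at most $\ell-7$ and at least $\ell+7$.

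Let $\beta$ be close to $1$. Let $\mathcal C$ be the compact convex set of functions on $T^*$ which respect the bounds, have level $\ell_\beta$, and are at most $1+\max\varphi^\pm$. Each $\varphi\in\mathcal C$, together with $\sigma$, defines a vector $s$, and $\mu(s)$ is a probability vector by Lemma~\ref{lem:dictionary}. Applying Lemma~\ref{lem:mass}(ii) to $\varphi^-$ and $\varphi^+$ and taking a convex combination, we find a $\mu(s)$-flow in $\mathcal C$. The map sending $\varphi$ to the set of these flows has convex values and a closed graph. By Kakutani's theorem it has a fixed point.

The fixed point is bounded independently of $\beta$, so the eliminated variables $x_e$, $e\in\pi$, tend to $1$ as $\beta\to1$. By Lemma~\ref{lem:dictionary} we obtain a point of $\WH(G)$. It lies in the face on which the variables outside $\pi\cup T^*$ are at the bounds prescribed by the network. By Theorem~\ref{thm:KM}, an extreme point of this face that maximizes $\sum_{e\in\pi}x_e$ has thick arcs $\pi$, so it belongs to a quasi-Hamiltonian basis. Here we use that the constraint matrix has rank $2n$. This follows from \cite[Theorem 3.1]{KM}, since the arcs connect all halves and $G$ has a directed cycle avoiding node $1$.

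The extreme point determines $\pi$. By Lemma~\ref{lem:mass}(i) it has at least $n-3$ links outside $\pi$ strictly between their bounds, and they all lie in $T^*$. Thus it determines $T^*$ and $\sigma$, and hence the original frame, up to $n^{O(1)}$ choices.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
A frame has at most two cycles without a free node: the cycle through node $1$, and one whose loops form the unique cycle of $T$. By Lemma~\ref{lem:busy}, with probability $1-O(\sqrt\eps)-o(1)$ we have $Y\leq1/\eps$ and $Y'\leq1/4$. Assume this, together with the events that hold wvhp. Let $P_r$ count the frames of $G$ with offset at most $1$, exactly $r$ busy cycles and at most two rigid cycles. Then
\[
\sum_{r\leq2+4/\eps}P_r\geq Z/3.
\]

If $r\geq3$, a good frame counted by $P_r$ has a busy cycle containing a common $x$-cell for some $x>0$. By (G3), this cycle misses at least $n/(2M)$ $x$-cells. Merging it reduces the number of busy cycles by one and creates no rigid cycle. Apply Lemma~\ref{lem:merge} for each $x$. Since a frame has at most $M$ common loads, we get
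\[
P_r\leq O_\eps(\log n)P_{r-1}+n^{-\omega(1)}Z\qquad(r\geq3).
\]
Hence $P_0+P_1+P_2\geq Z/n$ for large $n$. Now apply Lemma~\ref{lem:repair} at most twice, each time discarding the $n^{-\omega(1)}Z$ frames that are not robust. It follows that at least $n^{-O(1)}Z$ frames of $G$ have offset at most $2$ and no busy cycle, where the exponent does not depend on $\eps$.

Let $F_q$ be the number of all frames of $G$ with offset at most $2$, no busy cycle and exactly $q$ cycles. In a good one, at least $q-1$ of the cycles miss $n/40$ or more idle cells. Lemma~\ref{lem:merge} with $x=0$ gives, for an absolute constant $c_2$,
\[
(q-1)F_q\leq(c_2\log n)F_{q-1}+n^{-\omega(1)}Z\qquad(q\geq2).
\]
Any product of distinct factors $c_2\log n/t$ with $t\in\mathbb N$ is at most $n^{c_2}$. Iterating, we find $\sum_qF_q\leq n^{c_2+1}F_1+n^{-\omega(1)}Z$, and so $F_1\geq n^{-O(1)}Z$.

By Lemmas~\ref{lem:robust}, \ref{lem:offset} and~\ref{lem:exact} we have $Q\geq n^{-O(1)}Z$, and by Lemmas~\ref{lem:NZ} and~\ref{lem:offset} we have $N\leq n^{O(1)}Z$. Thus $Q/N\geq n^{-k}$ with probability $1-O(\sqrt\eps)-o(1)$, for an absolute constant $k$. Since $\eps$ was arbitrary, Lemma~\ref{lem:beta} completes the proof.
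\end{proof}

\section{Summary and conclusion}
We have studied the feasible bases of $\WH(\bar G_{n,p})$ for $(\log n)^{30}/n\leq p=o(1)$ and $\beta>1-e^{-cn}$. In this range the following statements hold with high probability.
\begin{enumerate}
\item The quasi-Hamiltonian bases form a proportion at least $n^{-k}$ of the feasible bases, as predicted by Conjecture~\ref{con}.
\item The number of feasible bases is within a polynomial factor of the number $Z$ of frames. By Lemma~\ref{lem:count}, it equals $(2d^2/e)^n\exp(O(nd^{-1/3}))$, where $d=np$.
\end{enumerate}
Consequently, polynomially many independent uniform samples of feasible bases reveal a Hamilton cycle in almost all of these digraphs. Whether a random walk produces such samples in polynomial time is not decided here. We have not optimized $k$ or the exponent $30$. Bounded average degree appears to need a further idea, because our resampling arguments require more than logarithmically many random arcs at every node.

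\end{document}
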